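# A Short Proof of the Testing Bound for Contextual Generalized Thurstone Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual generalized Thurstone (CGT) models, which include the contextual Bradley-Terry-Luce (BTL) model, explain pairwise comparisons through the features of the compared items. Lee, Makur, Singh, and Xu showed that a linear CGT model with $d$ parameters can be tested at separation $O\big(\sqrt{(\sqrt m+d)/(mk)}\big)$, where $m$ is the number of compared pairs and $k$ is the number of comparisons per pair. We give a short, self-contained proof of this theorem. We fit the model on each half of the data and threshold the inner product of the two residual vectors. This statistic is bilinear in two independent vectors, so its analysis needs only second moments. The proof covers every comparison graph and every $k\ge2$, and gives an explicit constant that depends only on the dynamic range of the model. It also yields the corresponding theorem for basis expansions. Finally, a standard mixture argument shows that $k\ge 2$ is necessary and that the rate is optimal on every graph when $d\le m/4$ and $d=O(\sqrt m)$.

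## 1 Introduction

Preference learning commonly assumes that each item has a latent score, and that one item beats another with a probability given by a fixed function $F$ of their score difference. A Gaussian $F$ gives the Thurstone model [1], and a logistic $F$ gives the *Bradley-Terry-Luce* (BTL) model [2]. In a *contextual generalized Thurstone* (CGT) model, the scores are functions of known features. Such a model can be learned even when the comparison graph is disconnected, as it often is in reward modeling.

Before relying on such a model, one would like to test it against the data. Lee, Makur, Singh, and Xu [3] posed this as a minimax testing problem. Their main theorem [3, Theorem 2] bounds the critical threshold for linear scores, and [3, Theorem 5] is its counterpart for basis expansions.

Their statistic is a debiased squared distance from the data to a maximum likelihood estimate (MLE) computed on a second dataset. It is quadratic in both the data and the fitted probabilities, so its variance involves fourth moments of each. The proof therefore obtains a tail bound for the misspecified MLE from the Hanson-Wright inequality and integrates it into moment bounds. It then computes the conditional variance of the statistic from binomial moments and expands the remaining term in the law of total variance [3, Appendices B and C].

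In this work, **we prove the same theorem using only second moments**. The simplification comes from replacing the squared norm of one residual by the inner product of two independent residuals.

**1.1 Contributions.** The proof has two steps. Proposition 1 shows, deterministically, that a suitable convex fit is a Lipschitz function of a $d$-dimensional projection of the data. Theorem 2 then follows by bounding the Frobenius norm of one second moment matrix. In that bound, the sampling noise contributes the term $\sqrt m$ and the fit contributes the term $d$. The whole argument is in Appendices A to C. It uses no result of [3], no exponential concentration inequality, and no bias correction.

Theorem 2 contains [3, Theorem 2] in full. In addition, it uses a single dataset for every $k\ge2$, needs no identifiability assumption, and has a constant that does not involve the curvature or Lipschitz constants of $F$. The test is computed by solving two convex programs.

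Theorem 4 deduces [3, Theorem 5], and Proposition 3 adds a lower bound on arbitrary graphs. We do not reprove the MLE error bounds [3, Theorems 1 and 4], which the testing results no longer need.

**1.2 Related literature.** The closest work is [3], and we know of no other proof of its main theorem. It follows the method of Makur and Singh [4] for non-contextual models. Other tests for comparison data include a spectral test for the BTL model [5], two-sample tests [6], and lack-of-fit tests for cardinal comparisons [7].

Our ingredients have earlier sources. The objective we minimize is the *matching loss* of Auer, Herbster, and Warmuth [8], which Juditsky and Nemirovski [9] analyze as a monotone variational inequality. Adding two optimality conditions is the classical way to prove stability for such inequalities [10]. The trace computation for projected noise is standard and also appears in [3, Appendix B].

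Estimating a squared norm by inner products of independent observations is likewise standard (see, e.g., [11]), as is fitting the null model before testing (see, e.g., [12]). Fitting the two factors of a product on separate subsamples is the double cross-fitting idea of Newey and Robins [13]. Here each residual is evaluated on the same half that produced its fit, so two comparisons per pair suffice. Our contribution is to combine these ideas into a short proof. The lower bound uses the usual random sign mixture [14], [15], and an analogous obstruction at $k=1$ was noted for two-sample testing in [6].

**1.3 Notation.** We write $[n]\triangleq\{1,\dots,n\}$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_{\mathrm F}$. Scalar functions act on vectors entrywise. The symbol $\preceq$ denotes the positive semidefinite order. If $0\preceq A\preceq B$, then comparing eigenvalues gives

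$$\lambda_{\max}(A)\le\|A\|_{\mathrm F}\le\operatorname{tr}A\qquad\text{and}\qquad\|A\|_{\mathrm F}\le\|B\|_{\mathrm F}.\tag{1}$$

## 2 Problem formulation

We work in the setting of [3]. Let $\mathcal G=([n],\mathcal E)$ be a comparison graph with $m\triangleq|\mathcal E|\ge1$ edges, each written as $e=(i,j)$ with $i<j$. Item $j$ is preferred to item $i$ with an unknown probability $p_e$. The data are independent random variables

$$Z_e^t\sim\mathrm{Bernoulli}(p_e),\qquad e\in\mathcal E,\ t\in[k].$$

We collect the probabilities in a vector $\boldsymbol p\in[0,1]^m$. In [3] they are stored in a matrix with zeros outside $\mathcal E$, so Frobenius distances there equal Euclidean distances here.

Each item $i$ has a known context vector $\boldsymbol x_i$. A CGT model with latent function $f$ asserts that $p_{(i,j)}=F(f(\boldsymbol x_j)-f(\boldsymbol x_i))$ on every edge, where $F$ is a known distribution function with $F(-t)=1-F(t)$.

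**2.1 Common assumptions.** Throughout, $F$ satisfies the following condition from [3, Assumption 3].

**Assumption 1** (Regularity of $F$)**.** *There are constants $a,b,\alpha,\beta>0$ such that $F(2b)\le1-a$ and, on $[-2b,2b]$, the function $F$ is $\alpha$-strongly log-concave and $\beta$-Lipschitz.*

By symmetry, $a\le F\le1-a$ on this interval. The degree and dynamic range conditions [3, Assumptions 1 and 2] are not needed, and our results remain valid if they are imposed.

## 3 Linear contextual model

**3.1 Preliminaries.** In the *linear CGT* (LCGT) model, $\boldsymbol x_i\in\mathbb R^d$ and $f(\boldsymbol x)=\boldsymbol\theta^{\mathsf T}\boldsymbol x$ for some $\boldsymbol\theta\in\Theta$. (The dimension $d$ is called $p$ in [3].) Let $X\in\mathbb R^{m\times d}$ have rows $(\boldsymbol x_j-\boldsymbol x_i)^{\mathsf T}$ for $(i,j)\in\mathcal E$. Let $\Pi$ be the orthogonal projection onto the column space of $X$, so that $\operatorname{tr}\Pi\le d$.

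**3.2 Assumptions.** We keep the boundedness conditions [3, Assumptions 4 and 5].

**Assumption 2** (Bounded features and parameters)**.** *There are $R,b'>0$ with $Rb'\le b$ such that $\|\boldsymbol x_i\|\le R$ for all $i$, and $\Theta=\{\boldsymbol\theta:\|\boldsymbol\theta\|\le b'\}$.*

The possible vectors of score differences then form a compact convex set

$$U\triangleq\{X\boldsymbol\theta:\boldsymbol\theta\in\Theta\}\subseteq[-2b,2b]^m,$$

which contains $\boldsymbol 0$ and is fixed pointwise by $\Pi$. We use nothing else about the graph or the features.

**3.3 Estimation results.** For $\boldsymbol y\in\mathbb R^m$, define the fitted score differences and fitted probabilities by

$$\boldsymbol u(\boldsymbol y)\triangleq\operatorname*{arg\,min}_{\boldsymbol u\in U}\ \sum_{e\in\mathcal E}\int_0^{u_e}\big(F(t)-y_e\big)\,\mathrm dt,\qquad\boldsymbol q(\boldsymbol y)\triangleq F(\boldsymbol u(\boldsymbol y)).\tag{2}$$

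For the BTL model, this is the maximum likelihood fit.

**Proposition 1** (Stability of the fit)**.** *Under Assumptions 1 and 2, the minimizer in (2) exists and is unique, and $\boldsymbol q(\boldsymbol y)=\boldsymbol y$ for every $\boldsymbol y\in F(U)$. Moreover, for all $\boldsymbol y,\boldsymbol y'\in\mathbb R^m$,*

$$\|\boldsymbol q(\boldsymbol y)-\boldsymbol q(\boldsymbol y')\|^2\le\frac1a\,\|\Pi(\boldsymbol y-\boldsymbol y')\|^2.\tag{3}$$

Proposition 1 is proved in Appendix B. Since (3) holds for arbitrary inputs, misspecification needs no separate treatment.

**3.4 Testing results.** For $\epsilon>0$, the hypotheses of [3] are as follows.

- Null hypothesis $H_0$: $\boldsymbol p\in\mathcal P_0\triangleq F(U)$.
- Alternative hypothesis $H_1(\epsilon)$: $\boldsymbol p\in\mathcal P_1(\epsilon)\triangleq\{\boldsymbol p\in[0,1]^m:\inf_{\boldsymbol q\in\mathcal P_0}\|\boldsymbol p-\boldsymbol q\|\ge\epsilon\sqrt m\}$.

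The *minimax risk* and *critical threshold* are

$$\mathcal R(\mathcal G,\epsilon)\triangleq\inf_{\psi}\Big(\sup_{\boldsymbol p\in\mathcal P_0}\mathbb P_{\boldsymbol p}(\psi=1)+\sup_{\boldsymbol p\in\mathcal P_1(\epsilon)}\mathbb P_{\boldsymbol p}(\psi=0)\Big),\qquad\epsilon_c\triangleq\inf\{\epsilon>0:\mathcal R(\mathcal G,\epsilon)\le\tfrac12\}.$$

Here $\psi$ ranges over possibly randomized tests, and an empty supremum is $0$. Since $\frac12\boldsymbol 1\in\mathcal P_0$, the alternative is empty for $\epsilon>\frac12$. The restriction $\epsilon\le1$ in [3] therefore does not change $\epsilon_c$.

Let $k\ge2$ and $h\triangleq\lfloor k/2\rfloor$. Let $\boldsymbol Y_1\in[0,1]^m$ contain the averages of the first $h$ outcomes on each edge, and let $\boldsymbol Y_2$ contain the averages of the next $h$. Define

$$T\triangleq\big\langle\boldsymbol Y_1-\boldsymbol q(\boldsymbol Y_1),\ \boldsymbol Y_2-\boldsymbol q(\boldsymbol Y_2)\big\rangle,\qquad\tau\triangleq\frac{\sqrt m+d/a}{2h}.\tag{4}$$

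Our test rejects $H_0$ when $T>2\tau$.

**Theorem 2** (Upper bound on the critical threshold)**.** *Suppose that Assumptions 1 and 2 hold and $k\ge2$. If $\epsilon\ge5\sqrt{\tau/m}$, both error probabilities of this test are at most $1/4$. Consequently,*

$$\epsilon_c\le7\sqrt{\frac{\sqrt m+d/a}{mk}}\le\frac7{\sqrt a}\sqrt{\frac{\sqrt m+d}{mk}}.$$

Theorem 2 is proved in Appendix C. The last bound is [3, Theorem 2] with $c=7/\sqrt a$. The condition $k\ge2$ is implicit in [3], whose statistic divides by $k-1$. The next result, which is not used in the proof of Theorem 2, shows that this condition cannot be removed.

**Proposition 3** (Lower bound on arbitrary graphs)**.** *Suppose that Assumptions 1 and 2 hold and $d\le m/4$. Let $c_0\triangleq\frac a4\big(F(2b)-\frac12\big)>0$. Then, for every $k\geq 1$,*

$$\epsilon_c\ge\frac{c_0}{m^{1/4}k^{1/2}}.$$

*If $k=1$, then in fact $\epsilon_c\ge c_0$.*

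Proposition 3 is proved in Appendix D. For $k\ge2$, it matches Theorem 2 whenever, in addition, $d=O(\sqrt m)$. This covers complete graphs with $n\ge8$ and $d\le n-1$, for which the rate was found in [3, Proposition 3]. It also covers perfect matchings with fixed $d$ and $n\ge8d$, where the cycle construction of [3] does not apply.

## 4 Basis contextual model

**4.1 Preliminaries.** In the *basis CGT* (BCGT) model, $f(\boldsymbol x)=\boldsymbol\theta^{\mathsf T}\boldsymbol\phi(\boldsymbol x)$ for a known map $\boldsymbol\phi$ with values in $\mathbb R^D$. As observed in [3], this is an LCGT model with contexts $\boldsymbol\phi(\boldsymbol x_i)$. Define $X$ and $\epsilon_c$ using these contexts, and let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $X^{\mathsf T}X$.

**4.2 Assumptions.** We impose Assumption 1, together with Assumption 2 for the vectors $\boldsymbol\phi(\boldsymbol x_i)$. The latter follows from [3, Assumptions 8 and 9]. The features need not be centered.

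**4.3 Main results.** Theorem 2 gives a bound with no spectral dependence, which implies the spectral bound of [3, Theorem 5].

**Theorem 4** (Upper bound in the basis model)**.** *Under these assumptions, for every $k\ge2$,*

$$\epsilon_c\le7\sqrt{\frac{\sqrt m+D/a}{mk}}\le\frac{14}{\sqrt a}\sqrt{\frac1{k\sqrt m}+\frac{R^2}{\lambda_{\min}^2}\frac{D\lambda_{\max}}k},$$

*where the last expression is read as $+\infty$ if $\lambda_{\min}=0$.*

Theorem 4 is proved in Appendix E.

## A Technical Lemma

**Lemma 5** (Slopes of $F$)**.** *Under Assumption 1, there is $\gamma>0$ such that*

$$\gamma(t-s)\le F(t)-F(s)\le\frac\gamma a(t-s)\qquad\text{for all }-2b\le s\le t\le2b.$$

*Proof.* Being Lipschitz, $F$ is the integral of its derivative, which exists on a symmetric set $J\subseteq(-2b,2b)$ of full measure. On $J$, the derivative $F'$ is even and nonnegative, $F'/F$ is nonincreasing by log-concavity, and $a\le F\le1$. Hence, for all $s,t\in J$,

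$$F'(s)\le\frac{F'(|s|)}{F(|s|)}\le\frac{F'(-|t|)}{F(-|t|)}\le\frac{F'(t)}a.$$

With $\gamma\triangleq\inf_JF'$, this gives $\gamma\le F'\le\gamma/a$ on $J$, and we integrate. Finally, $\gamma>0$ because a strongly log-concave function is not constant. □

## B Proof of Proposition 1

*Proof.* The objective in (2) has gradient $F(\boldsymbol u)-\boldsymbol y$. By Lemma 5 it is strictly convex on the compact convex set $U$, so it has a unique minimizer. If $\boldsymbol y=F(\boldsymbol u_0)$ with $\boldsymbol u_0\in U$, the gradient vanishes at $\boldsymbol u_0$, and hence $\boldsymbol q(\boldsymbol y)=\boldsymbol y$.

Let $\boldsymbol u,\boldsymbol q$ and $\boldsymbol u',\boldsymbol q'$ be the fits to $\boldsymbol y$ and $\boldsymbol y'$. We may assume $\boldsymbol u\ne\boldsymbol u'$, since otherwise (3) is trivial. First-order optimality gives

$$\langle\boldsymbol q-\boldsymbol y,\boldsymbol u'-\boldsymbol u\rangle\ge0\qquad\text{and}\qquad\langle\boldsymbol q'-\boldsymbol y',\boldsymbol u-\boldsymbol u'\rangle\ge0.$$

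Adding these and using $\Pi(\boldsymbol u-\boldsymbol u')=\boldsymbol u-\boldsymbol u'$, we obtain

$$S\triangleq\langle\boldsymbol q-\boldsymbol q',\boldsymbol u-\boldsymbol u'\rangle\le\langle\boldsymbol y-\boldsymbol y',\boldsymbol u-\boldsymbol u'\rangle\le\|\Pi(\boldsymbol y-\boldsymbol y')\|\,\|\boldsymbol u-\boldsymbol u'\|.$$

Lemma 5, applied in each coordinate, gives both $S\ge\gamma\|\boldsymbol u-\boldsymbol u'\|^2$ and $S\ge(a/\gamma)\|\boldsymbol q-\boldsymbol q'\|^2$. Taking the geometric mean yields

$$S\ge\sqrt a\,\|\boldsymbol q-\boldsymbol q'\|\,\|\boldsymbol u-\boldsymbol u'\|.$$

The last two displays prove (3). □

## C Proof of Theorem 2

*Proof.* Fix $\boldsymbol p\in[0,1]^m$, and put $\boldsymbol r\triangleq\boldsymbol p-\boldsymbol q(\boldsymbol p)$ and $\rho\triangleq\|\boldsymbol r\|$. For $\ell\in\{1,2\}$, set

$$\boldsymbol\xi_\ell\triangleq\boldsymbol Y_\ell-\boldsymbol p,\qquad\boldsymbol\delta_\ell\triangleq\boldsymbol q(\boldsymbol Y_\ell)-\boldsymbol q(\boldsymbol p),\qquad\boldsymbol\eta_\ell\triangleq\boldsymbol\xi_\ell-\boldsymbol\delta_\ell.$$

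Then $T=\langle\boldsymbol r+\boldsymbol\eta_1,\boldsymbol r+\boldsymbol\eta_2\rangle$. The vectors $\boldsymbol\eta_1$ and $\boldsymbol\eta_2$ are independent and identically distributed, though not necessarily centered. We omit $\ell$ when it does not matter and write $\Sigma\triangleq\mathbb E[\boldsymbol\eta\boldsymbol\eta^{\mathsf T}]$.

The coordinates of $\boldsymbol\xi$ are independent and centered, with variances at most $1/(4h)$. Thus $\mathbb E[\boldsymbol\xi\boldsymbol\xi^{\mathsf T}]\preceq I_m/(4h)$, and (3) gives

$$\mathbb E\|\boldsymbol\delta\|^2\le\frac1a\,\mathbb E\|\Pi\boldsymbol\xi\|^2\le\frac{\operatorname{tr}\Pi}{4ah}\le\frac d{4ah}.$$

The scalar inequality $(x-y)^2\le2x^2+2y^2$ shows that $\boldsymbol\eta\boldsymbol\eta^{\mathsf T}\preceq2\boldsymbol\xi\boldsymbol\xi^{\mathsf T}+2\boldsymbol\delta\boldsymbol\delta^{\mathsf T}$. By (1),

$$\|\Sigma\|_{\mathrm F}\le\Big\|\frac{I_m}{2h}+2\,\mathbb E[\boldsymbol\delta\boldsymbol\delta^{\mathsf T}]\Big\|_{\mathrm F}\le\frac{\sqrt m}{2h}+2\,\mathbb E\|\boldsymbol\delta\|^2\le\tau.$$

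Therefore $\mathbb E[\langle\boldsymbol r,\boldsymbol\eta\rangle^2]=\boldsymbol r^{\mathsf T}\Sigma\boldsymbol r\le\rho^2\tau$. By independence, also $\mathbb E[\langle\boldsymbol\eta_1,\boldsymbol\eta_2\rangle^2]=\sum_{e,e'}\Sigma_{ee'}^2\le\tau^2$. Since

$$T-\rho^2=\langle\boldsymbol r,\boldsymbol\eta_1\rangle+\langle\boldsymbol r,\boldsymbol\eta_2\rangle+\langle\boldsymbol\eta_1,\boldsymbol\eta_2\rangle,$$

the triangle inequality in $L^2$ gives

$$\sqrt{\mathbb E[(T-\rho^2)^2]}\le2\rho\sqrt\tau+\tau.\tag{5}$$

Under $H_0$, Proposition 1 gives $\rho=0$. By (5) and Markov's inequality, $\mathbb P(T>2\tau)\le1/4$.

Under $H_1(\epsilon)$, we have $\rho^2\ge m\epsilon^2\ge25\tau$, because $\boldsymbol q(\boldsymbol p)\in\mathcal P_0$. The right side of (5) is then at most $\frac{11}{25}\rho^2$, while $T\le2\tau$ forces $|T-\rho^2|\ge\frac{23}{25}\rho^2$. Markov's inequality gives $\mathbb P(T\le2\tau)\le(11/23)^2<1/4$.

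Hence $\epsilon_c\le5\sqrt{\tau/m}$. The stated bounds follow from $h\ge k/3$, $5\sqrt{3/2}<7$, and $a\le1$. □

## D Proof of Proposition 3

*Proof.* Let $\nu_0\triangleq F(2b)-\frac12$, which lies in $(0,\frac12)$ by Lemma 5 and Assumption 1. Set

$$\nu\triangleq\begin{cases}\nu_0/2,&k=1,\\ \nu_0/(2m^{1/4}k^{1/2}),&k\ge2,\end{cases}\qquad\epsilon\triangleq\frac{a\nu}2.$$

The risk is nonincreasing in the separation, so it suffices to prove $\mathcal R(\mathcal G,\epsilon)>\frac12$.

Choose $t\in(0,2b)$ with $F(t)=\frac12+\nu$. Lemma 5 gives $\gamma t\ge a\nu$. Draw $\boldsymbol s$ uniformly from $\{-1,1\}^m$, and let

$$\boldsymbol p_{\boldsymbol s}\triangleq F(t\boldsymbol s)=\tfrac12\boldsymbol 1+\nu\boldsymbol s\in[a,1-a]^m.$$

For every $\boldsymbol u\in U$, Lemma 5 yields

$$\|\boldsymbol p_{\boldsymbol s}-F(\boldsymbol u)\|\ge\gamma\|t\boldsymbol s-\boldsymbol u\|\ge\gamma t\,\|(I_m-\Pi)\boldsymbol s\|\ge a\nu\sqrt{m-\|\Pi\boldsymbol s\|^2}.$$

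Since $\mathbb E\|\Pi\boldsymbol s\|^2=\operatorname{tr}\Pi\le m/4$, we have $\|\Pi\boldsymbol s\|^2\le3m/4$ with probability at least $2/3$. On this event, $\boldsymbol p_{\boldsymbol s}\in\mathcal P_1(\epsilon)$.

Let $\mathbb P_0$ be the law of the data under $\frac12\boldsymbol 1\in\mathcal P_0$, and let $\bar{\mathbb P}\triangleq\mathbb E_{\boldsymbol s}\mathbb P_{\boldsymbol p_{\boldsymbol s}}$. With $\boldsymbol s'$ an independent copy of $\boldsymbol s$,

$$1+\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0)=\mathbb E_{\boldsymbol s,\boldsymbol s'}\prod_{e\in\mathcal E}(1+4\nu^2s_es'_e)^k=\left(\frac{(1+4\nu^2)^k+(1-4\nu^2)^k}2\right)^m.$$

This equals $1$ when $k=1$. When $k\ge2$, it is at most

$$\cosh(4k\nu^2)^m\le e^{8mk^2\nu^4}\le e^{1/32}.$$

In both cases, the Cauchy-Schwarz inequality bounds the total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ by $\frac12\sqrt{e^{1/32}-1}<\frac1{10}$. The risk of any test $\psi$ is therefore at least

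$$\mathbb P_0(\psi=1)+\bar{\mathbb P}(\psi=0)-\frac13\ge1-\frac1{10}-\frac13>\frac12.\qquad\square$$

## E Proof of Theorem 4

*Proof.* The first inequality is Theorem 2 for the contexts $\boldsymbol\phi(\boldsymbol x_i)\in\mathbb R^D$. For the second, suppose $\lambda_{\min}>0$. Each row of $X$ has norm at most $2R$, so $D\lambda_{\min}\le\operatorname{tr}(X^{\mathsf T}X)\le4R^2m$. Hence

$$\frac Dm\le\frac{4R^2}{\lambda_{\min}}\le\frac{4R^2D\lambda_{\max}}{\lambda_{\min}^2}.$$

Substituting this into the first bound and using $a\le1$ proves the second. □
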